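# Superlinear Parallel Speed-Up for Expected Hypervolume Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluating $q$ designs at once is usually expected to save time at the cost of extra evaluations. We prove that for $q$-Expected Hypervolume Improvement ($q$EHVI), parallelism can save evaluations too, by a polynomial factor. Consider $n$ noiseless evaluations of $M$ objectives with Matérn smoothness $\nu>1$ in dimension $d\ge M-1$. For $q$ up to an explicit power of $n$, the worst-case hypervolume regret is, up to logarithms,
$$n^{-\nu/d}+n^{-1/(M-1)}+(q\,n^{\nu/d})^{-1/M}.$$
The first two terms are the minimax rate, and the third decreases with the batch size. When a fixed fraction of the budget is spent on an initial grid, we determine the rate for all $q\le n/\mathrm{polylog}\,n$. Large batches are then minimax optimal, while sequential EHVI is in general polynomially slower. The gain comes from integrating over pending outcomes, and it provably disappears when they are imputed with the posterior mean.

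## 1 Introduction

Engineers who balance the weight of a vehicle against its safety can often run several expensive experiments side by side. Each experiment in a batch is chosen without the results of the others. The natural hope is therefore a linear speed-up: $q$ workers finish $q$ times sooner with the same number of evaluations. We show that a standard multi-objective method can do better.

### 1.1 Background

**Multi-objective optimization:** We maximize $f:\mathcal X\to\mathbb R^M$, where $\mathcal X=[0,1]^d$ and $M\ge2$. Fix a reference point $r\le0$. A vector $y$ *covers* $u$ if $y\ge u$ in every coordinate. Let $D(Y)$ be the set of $u\ge r$ covered by some $y\in Y$. Its volume is the hypervolume of $Y$.

We evaluate an initial design $X_0$ of at most $n$ points, followed by batches $X_1,\dots,X_T$ of size $q$, where $n=qT$. The undominated region before round $t$ and the *regret* after it are
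$$U_t=\{u\ge r\}\setminus D\big(f(X_0\cup\dots\cup X_{t-1})\big),\qquad R_t=\operatorname{vol}\big(D(f(\mathcal X))\cap U_{t+1}\big).$$

**Bayesian optimization:** The objectives are modeled by independent centered Gaussian processes with a fixed Matérn kernel $k$ of smoothness $\nu$, with $k(x,x)=1$. The true function is deterministic and satisfies $\|f\|^2=\sum_m\|f^{(m)}\|_{\mathcal H}^2\le B^2$, where $\mathcal H$ is the reproducing kernel Hilbert space of $k$. Before round $t$, the model $F$ has posterior law $\mathbb P_t$, mean $\mu_t$ and standard deviation $\sigma_t$. The $q$EHVI acquisition function [1] and its marginal gains are
$$\alpha_t(S)=\mathbb E_t\operatorname{vol}\big(U_t\cap D(F(S))\big),\qquad \Delta_t(x\mid Z)=\alpha_t(Z\cup\{x\})-\alpha_t(Z).$$

### 1.2 Limitations of current analyses

Daulton, Balandat and Bakshy [1] prove guarantees for maximizing $\alpha_t$ within one round, but not for the resulting Pareto front. Their experiments leave two findings unexplained: larger batches cost little sample efficiency, and integrating over pending outcomes works better than imputing them. We know of no published convergence rate for $q$EHVI.

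### 1.3 Contributions

We prove upper and lower regret bounds that match up to logarithms and improve polynomially with $q$ at a fixed budget (Theorems 1 and 2). They apply to both joint and sequential greedy batch selection. We show that posterior-mean imputation gains nothing from batching after an initial grid (Theorem 3). Finally, we show that planning a batch and evaluating only one of its points attains the minimax rate from any initial design (Theorem 4).

## 2 Related Work

EHVI goes back to Emmerich et al. [2]. Its batch form was defined by Wada and Hino [3] and made practical in [1]. Wilson et al. [4] justified greedy batch selection by submodularity. Mean imputation is the kriging believer of Ginsbourger et al. [5].

For one objective, Bull [6] identified the minimax rate $n^{-\nu/d}$. Vazquez and Petit recently showed that sequential expected improvement attains it (see the account in [7]). Analyses of parallel methods bound the loss relative to sequential sampling [8, 9, 10], whereas we prove a gain. For several objectives, rates are known for random scalarizations [11] and for greedy hypervolume maximization on a known bi-objective front [12].

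We borrow three tools. Inequality (5) adapts Nazarov's Gaussian surface-area argument [13]; see also [14]. Lemma 1 uses a determinant comparison from greedy approximation [15]. Lemma 2 uses the approximate Pareto sets of [16]. Evaluating one member of a planned batch was proposed in [17] and used for several objectives in [18]. Theorem 4 adds a choice of index that yields an optimal rate.

## 3 The Regret of $q$-Expected Hypervolume Improvement

**Definition 1.** Fix $\gamma\in(0,1]$. A *$q$EHVI rule* deterministically selects batches $X_t=(x_1,\dots,x_q)$ with the following property. For each $i$ there is a set $Z_i$ with $\{x_j:j<i\}\subseteq Z_i\subseteq\{x_j:j\ne i\}$ and
$$\Delta_t(x_i\mid Z_i)\ge\gamma\sup_x\Delta_t(x\mid Z_i).$$

Sequential greedy selection takes $Z_i$ to be the preceding points. Joint maximization takes all the other points. The factor $\gamma$ allows inexact optimization.

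**Definition 2.** The start is *cold* if $X_0$ is a fixed, possibly empty, design. It is *warm* if $X_0$ is a regular grid on $\mathcal X$ with between $cn$ and $n$ points, for a fixed $c>0$.

We write $\lesssim$, $\approx$ and $\tilde O$ for relations up to constants and powers of $\log n$, uniformly in $q$ and $f$. Put
$$\mathcal R(n,q)=\sup_{\|f\|\le B}R_T,\qquad \mathfrak m_n=n^{-\nu/d}+n^{-1/(M-1)}.$$
When $d\ge M-1$, every method has worst-case expected regret at least $c\,\mathfrak m_n$ (Appendix D.1). Below, $C_0$ is a sufficiently large constant.

### 3.1 The exact rate

**Theorem 1.** *Let $\nu>1$, $d\ge M-1$ and $q\le n/(\log n)^{C_0}$. Every $q$EHVI rule satisfies the following.*

*(a) After a warm start,*
$$\mathcal R(n,q)\approx\mathfrak m_n+\min\big\{n^{-1/d},\,(q\,n^{\nu/d})^{-1/M}\big\}.$$

*(b) After a cold start,*
$$\mathcal R(n,q)\gtrsim\mathfrak m_n+(q\,n^{\nu/d})^{-1/M},$$
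*and the matching upper bound holds for $q\le n^{1/\max\{d,\nu+1\}}$.*

While $(qn^{\nu/d})^{-1/M}$ determines the rate, $q$ workers reduce the number of rounds needed for a given accuracy by the factor $q^{1+d/\nu}$. In that regime, the lower bound holds on one fixed $C^\infty$ function. After a warm start, the largest permitted batches attain $\tilde O(\mathfrak m_n)$ in polylogarithmically many rounds.

The mechanism is as follows. Suppose $f$ is constant on an open set and its first objective is maximal there. Uncertainty $s\approx n^{-\nu/d}$ on this plateau can move a whole face of the dominated region, so a plateau point is worth about $s$. Filling a gap of width $\rho$ in the front is worth only $\rho^M$. Sequential EHVI therefore stops filling gaps when $\rho^M\approx s$. Within a batch, plateau points compete for the same volume, and the $q$th is worth about $s/q$. Gaps are now filled until $\rho^M\approx s/q$.

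### 3.2 A general upper bound

**Theorem 2.** *Let $\nu>0$, $d\ge1$ and $q\le n/(\log n)^{C_0}$. For every initial design and every $q$EHVI rule,*
$$\mathcal R(n,q)\lesssim s+(s/q)^{1/M}+n^{-1/(M-1)}.$$
*Here $s=n^{-\nu/d}$ if the start is warm or $\nu\le1$. Otherwise $s=n^{-\nu/d}+T^{-\beta}$, where $1/\beta=\max\{(d-1)/\nu,\ d/(\nu+1)\}$.*

For $\nu\le1$, large batches thus attain $\tilde O(\mathfrak m_n)$ without any initial design.

The upper and lower bounds both rest on Lemma 4. It says that among sufficiently many batches, some later batch would have added noticeably to the value of an earlier one.

## 4 The Role of Pending Points

### 4.1 Imputing with the posterior mean

The *imputation rule* chooses $x_i$ by conditioning $\mathbb P_t$ on $F(x_j)=\mu_t(x_j)$ for $j<i$. It adds these vectors to the front and maximizes single-point EHVI, up to the factor $\gamma$.

**Theorem 3.** *Let $\nu>1$ and $d\ge M-1$. After a warm start, the imputation rule satisfies, for every $q$,*
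$$\mathcal R(n,q)\gtrsim\mathfrak m_n+\min\{n^{-1/d},\,n^{-\nu/(dM)}\}.$$

This is the rate of Theorem 1(a) at $q=1$. The two treatments of pending points compared in [1] can therefore differ in their convergence exponents.

### 4.2 Virtual batches

The *virtual-batch rule* makes one evaluation per round. It draws $I\in\{1,\dots,n\}$ with $\mathbb P(I=i)$ proportional to $1/i$, runs exact sequential greedy $q$EHVI for $I$ steps, and evaluates only the last point.

**Theorem 4.** *For every $\nu>0$, $d\ge1$, initial design and $\|f\|\le B$, the virtual-batch rule satisfies $R_n\lesssim\mathfrak m_n$ with probability at least $1-1/n$.*

## 5 Rates at the Benchmark Dimensions

The table gives the exponent $a$ in $\mathcal R\approx n^{-a}$ for $\nu=5/2$, the smoothness used in [1]. These are worst-case rates at the dimensions of its benchmarks, not measurements on those functions.

| $(d,M)$ | Cold, $q=1$ | Cold, $q=n^{1/\max\{d,\nu+1\}}$ | Warm, $q=1$ | Warm, large $q$ (minimax) |
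|---|---|---|---|---|
| $(2,2)$ | $5/8$ | $43/56$ | $5/8$ | $1$ |
| $(5,3)$ | $1/6$ | $7/30$ | $1/5$ | $1/2$ |
| $(6,2)$ | $5/24$ | $7/24$ | $5/24$ | $5/12$ |
| $(6,4)$ | $5/48$ | $7/48$ | $1/6$ | $1/3$ |

## 6 Discussion

The batch size of $q$EHVI controls how it weighs exploration against coverage of the front, and this changes its convergence exponent. For $\nu>1$, the exact cold-start rate remains open beyond the range in Theorem 1(b). Our analysis assumes noiseless observations, fixed hyperparameters, independent objectives and no outcome constraints. It does not cover a fixed number of Monte Carlo samples. We have not optimized the logarithmic factors.

## 7 Statement of Broader Impact

These results may inform the choice of batch size in costly experiments. They are asymptotic worst-case statements and do not imply that larger batches help on every problem.

## References

[1] S. Daulton, M. Balandat, E. Bakshy. Differentiable expected hypervolume improvement for parallel multi-objective Bayesian optimization. NeurIPS, 2020.

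[2] M. Emmerich, K. Giannakoglou, B. Naujoks. Single- and multiobjective evolutionary optimization assisted by Gaussian random field metamodels. IEEE Trans. Evol. Comput., 2006.

[3] T. Wada, H. Hino. Bayesian optimization for multi-objective optimization and multi-point search. arXiv:1905.02370.

[4] J. Wilson, F. Hutter, M. Deisenroth. Maximizing acquisition functions for Bayesian optimization. NeurIPS, 2018.

[5] D. Ginsbourger, R. Le Riche, L. Carraro. Kriging is well-suited to parallelize optimization. In *Computational Intelligence in Expensive Optimization Problems*, 2010.

[6] A. Bull. Convergence rates of efficient global optimization algorithms. JMLR, 2011.

[7] H. Wang, Y. Zheng, S. Wang, S. H. Ng. Convergence rates of Gaussian process Thompson sampling for efficient global optimization. arXiv:2610.19925.

[8] T. Desautels, A. Krause, J. Burdick. Parallelizing exploration-exploitation tradeoffs in Gaussian process bandit optimization. JMLR, 2014.

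[9] S. Takeno, S. Iwazaki. Improved regret analysis for parallel Gaussian process bandit optimization. arXiv:2608.16492.

[10] S. Sugiura, I. Takeuchi, S. Takeno. Randomized kriging believer for parallel Bayesian optimization with regret bounds. arXiv:2603.01470.

[11] D. Golovin, Q. Zhang. Random hypervolume scalarizations for provable multi-objective black box optimization. ICML, 2020.

[12] E. Marescaux, A. Auger. Multiobjective hypervolume-based ISOOMOO algorithms converge with at least sublinear speed to the entire Pareto front. Preprint, 2021.

[13] F. Nazarov. On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis*, 2003.

[14] V. Chernozhukov, D. Chetverikov, K. Kato. Comparison and anti-concentration bounds for maxima of Gaussian random vectors. Probab. Theory Relat. Fields, 2015.

[15] R. DeVore, G. Petrova, P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. Constr. Approx., 2013.

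[16] C. Papadimitriou, M. Yannakakis. On the approximability of trade-offs and optimal access of web sources. FOCS, 2000.

[17] S. Jiang, H. Chai, J. González, R. Garnett. BINOCULARS for efficient, nonmyopic sequential experimental design. ICML, 2020.

[18] S. Belakaria et al. Non-myopic multi-objective Bayesian optimization. arXiv:2412.08085.

[19] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. Math. Comp., 1980.

# Appendix

## A Preliminaries

Throughout, $n$ is large, $c$ and $C$ are positive constants that may change, and $|\cdot|$ is the maximum norm. A *diagonal* is a line parallel to $\mathbf 1=(1,\dots,1)$. Set
$$s_0=n^{-\nu/d},\qquad \varepsilon=n^{-\nu-3},\qquad L=\sqrt{2\log(n/\varepsilon)},\qquad\eta=L^{-5}.$$

A *field* is a Gaussian array $(F(x))_{x\in S}$ of at most $2n$ vectors in $\mathbb R^M$, with independent objectives and means bounded by $B$, whose coordinates at $x$ share a standard deviation $\sigma(x)\le1$.

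Any $O(n)$ Gaussian variables lie within $L$ standard deviations of their means, outside an event of probability $O(\varepsilon)$. Such an event contributes $\tilde O(\varepsilon)$ to the expected volume covered by a field. So does the part of objective space outside a cube of side $O(L)$. We discard both when bounding volumes.

### A.1 The kernel

Let $\phi_t(x)$ be the component of $k(x,\cdot)$ orthogonal to all $k(z,\cdot)$ with $z$ evaluated before round $t$. The posterior covariance is $\langle\phi_t(x),\phi_t(x')\rangle$, and $\mu_t$ is the projection of $f$ onto the span of these $k(z,\cdot)$. Hence
$$f^{(m)}(x)-\mu_t^{(m)}(x)=\langle f^{(m)},\phi_t(x)\rangle,\qquad |f(x)-\mu_t(x)|\le B\sigma_t(x).\tag{1}$$
The norms $\|\mu_t\|\le B$ are nondecreasing. If $i\le j$ and $x$ is evaluated by the end of round $j$, then $f(x)=\mu_{j+1}(x)$, so
$$|f(x)-\mu_i(x)|\le\big(\|\mu_{j+1}\|^2-\|\mu_i\|^2\big)^{1/2}\sigma_i(x).\tag{2}$$

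The space $\mathcal H$ equals the Sobolev space $H^{\nu+d/2}(\mathcal X)$, with an equivalent norm [6]. We use three standard facts.

**(K1)** On a cube of side $h$, tensor-product interpolation of degree $\lceil\nu+d/2\rceil$ at equally spaced nodes approximates $g\in\mathcal H$ uniformly within $Ch^\nu\|g\|$ (Bramble–Hilbert [19]). Thus all $k(x,\cdot)$ with $x$ in the cube lie within $Ch^\nu$ of a subspace of constant dimension $N_0$, spanned by the kernels at the nodes. In particular, $\sigma_t\le Cs_0$ after a warm start.

**(K2)** A rescaled bump of norm at most one and radius $h\le1$ has height $ch^\nu$. Thus $\sigma_t(x)\ge ch^\nu$ if no evaluated point is within $h$ of $x$.

**(K3)** If $\nu>1$, the map $x\mapsto k(x,\cdot)\in\mathcal H$ is $C^{1,\kappa}$ for some $\kappa>0$. If $\nu\le1$, it has modulus of continuity $Ch^\nu\sqrt{\log(2/h)}$.

**Lemma 1.** *Let $0<\zeta\le1$. For a cube of side at most $c\zeta^{1/\nu}$, at most $C\log(2/\zeta)$ rounds $t$ evaluate a point of the cube with $\sigma_t>\zeta$. Hence at most $C\zeta^{-d/\nu}\log(2/\zeta)$ rounds evaluate any point with $\sigma_t>\zeta$.*

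*Proof.* Take one such point from each of $N>N_0$ rounds. Their kernel matrix has determinant at least $\zeta^{2N}$, since it is a product of conditional variances. Its eigenvalues are at most $N$. By (K1), the smallest $N-N_0$ of them sum to at most $N\zeta^2/4$. The arithmetic–geometric mean inequality gives
$$\zeta^{2N}\le(eN)^{N_0}(\zeta^2/4)^{N-N_0}.$$
So $4^N\le(4eN/\zeta^2)^{N_0}$, and $N\le C\log(2/\zeta)$. ∎

### A.2 Hypervolume

An undominated region $U=\{u\ge r\}\setminus D(Y)$ is closed under increasing coordinates. Its *$\delta$-band* $\{u\in U:u-\delta\mathbf 1\notin U\}$ meets each diagonal in a parameter interval of length at most $\delta$. With (1), this gives, for $|S|\le n$,
$$\mathbb E_t\operatorname{vol}\big(D(F(S))\setminus D(f(S))\big)\le CL^M\max_S\sigma_t+\tilde O(\varepsilon).\tag{3}$$

Expected covered volume is monotone and submodular. Put $V_t=\alpha_t(X_t)$ and $\lambda_t=\sup_x\Delta_t(x\mid X_t)$. Definition 1 gives
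$$\Delta_t(x_i\mid x_1,\dots,x_{i-1})\ge\Delta_t(x_i\mid Z_i)\ge\gamma\lambda_t.$$
Summing over $i$ yields $V_t\ge\gamma q\lambda_t$, and therefore
$$\alpha_t(X_t\cup S)\le V_t+|S|\lambda_t\le\Big(1+\frac{|S|}{\gamma q}\Big)V_t.\tag{4}$$

**Lemma 2.** *With $R=R_{t-1}$, we have $V_t\ge c\min\{R,\,qR^M\}$.*

*Proof.* Partition the first $M-1$ objective coordinates into cubes of side $\delta=cR$. Above each occupied cube, choose a vector of $f(\mathcal X)$ whose last coordinate is within $\delta$ of the supremum there. These $O(R^{-(M-1)})$ vectors miss only a bounded part of a $\delta$-band. For small $c$, they cover volume at least $R/2$ in $U_t$.

By random subsampling, some set $S$ of at most $q$ of their inputs covers volume at least $c\min\{R,qR^M\}$. By (1), each $u$ covered by $f(S)$ is covered by $F(S)$ with probability at least $\Phi(-B)^M$, where $\Phi$ is the standard normal distribution function. Apply (4). ∎

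## B Successive Batches Cannot All Be Redundant

For a field $F$, let $p_F(u)$ be the probability that some $F(x)$ covers $u$.

**Lemma 3.** *Let $F$ be a field and $U$ an undominated region.*

*(a) Let $\delta\le1/L$. Suppose a field $F'$ satisfies $|F'(x)-F(x)|\le\delta\sigma(x)$ for all $x$, outside an event of probability $O(\varepsilon)$. Then*
$$\int_Up_{F'}=(1+O(\delta L))\int_Up_F+\tilde O(\varepsilon).$$

*(b) If no mean vector of $F$ covers a point of $U$, then*
$$\int_Up_F(1-p_F)\ge cL^{-2}\int_Up_F.$$

*Proof.* Let $\xi_x\in\mathbb R^M$ be the standardized values at the points with $\sigma(x)>0$. Let $\pi(\theta)=\mathbb P(\exists x:\xi_x\ge\theta_x)$. We first show that
$$\pi(\theta')+\varepsilon\le e^{M(L+1)|\theta-\theta'|}\big(\pi(\theta)+\varepsilon\big).\tag{5}$$

Changing one objective at a time and conditioning on the others reduces this to $M=1$. By monotonicity, we may shift all thresholds equally. We may also merge identical variables.

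Let $W=\max_x(\xi_x-\theta_x)$ and $t_x=\theta_x+w$. Write $\varrho_{xy}$ for the correlations, and set
$$A_x=\{\xi_y-\varrho_{xy}(\xi_x-t_x)<t_y\ \text{ for all }y\ne x\}.$$
This event is independent of $\xi_x$, and the density of $W$ at $w$ is $\sum_x\Phi'(t_x)\mathbb P(A_x)$. On $A_x\cap\{\xi_x\ge t_x\}$, the index $x$ is the unique maximizer and $W\ge w$. These events are disjoint, so
$$\sum_x\Phi(-t_x)\mathbb P(A_x)\le\mathbb P(W\ge w).$$
We have $\Phi'(t)\le(L+1)\Phi(-t)$ for $t\le L$, and $2n\Phi'(L)\le\varepsilon$. The density is therefore at most $(L+1)\mathbb P(W\ge w)+\varepsilon$. Integrating proves (5).

(a) Outside the exceptional event, $F'$ lies between $F-\delta\sigma\mathbf 1$ and $F+\delta\sigma\mathbf 1$. A point with $\sigma(x)=0$ either covers $u$ under both bounds or can be dropped. So (5) gives $p_{F'}=(1+O(\delta L))p_F+O(\varepsilon)$. Integrate over $U$.

(b) A diagonal meets $U$ in a ray with some endpoint $z$. Put $g(\tau)=p_F(z+\tau\mathbf 1)$ for $\tau>0$. Each mean vector has a coordinate no larger than that of $z$. So $F(x)$ covers $z+\tau\mathbf 1$ with probability at most $\Phi(-\tau/\sigma(x))$. The function $g$ is continuous and decreases to zero. If $g\le1/2$ throughout, then $g(1-g)\ge g/2$.

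Otherwise, choose $\tau_0>0$ with $g(\tau_0)=1/2$. Points with $\sigma(x)\le\tau_0/L$ contribute at most $\varepsilon$ to $g(\tau_0)$. For the other points, increasing $\tau$ by $c\tau_0/L^2$ moves the standardized thresholds by at most $c/L$. By (5), $g$ stays in $[1/4,1/2]$ on that interval. Thus $\int g(1-g)$ is at least $c\tau_0/L^2$, and also at least $\frac12\int_{\tau_0}^\infty g$. Since $\int g\le\tau_0+\int_{\tau_0}^\infty g$, the claim holds on each diagonal. Integrate over diagonals. ∎

**Lemma 4.** *There are constants $C_1,c$ with the following property. Let $J$ be a set of at least $L^{C_1}$ rounds, let $U=U_t$ for some $t>\max J$, and put*
$$v_i(S)=\mathbb E_i\operatorname{vol}\big(U\cap D(F(S))\big).$$
*Suppose that $S_j\subseteq X_j$ and $v_j(S_j)\ge n^{-\nu-1}$ for all $j\in J$. Then some $i<j$ in $J$ satisfy*
$$v_i(S_i\cup S_j)\ge(1+cL^{-2})\,v_i(S_i).$$

*Proof.* We find two batches of nearly equal value whose outcomes are nearly independent.

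*Step 1: equal values and means.* Let $K=\lceil\eta^{-3}L^2\rceil$. The values $v_j(S_j)$ lie in $[n^{-\nu-1},CL^M]$. For large $C_1$, the pigeonhole principle gives $K+2$ rounds whose values agree within a factor $1+\eta$ and whose $\|\mu_j\|^2$ agree within $\eta^2$. Let $j$ be the second to last of them, and let $I$ consist of the first $K$.

By (2), $|f-\mu_i|\le\eta\sigma_i$ for $i\in I\cup\{j\}$ at all points evaluated by the end of round $j$. Let $G_i$ be the centered posterior process of round $i$, and define $w_i$ like $v_i$ but with the field $f+G_i$. On sets of such points, Lemma 3(a) gives
$$v_i=(1+O(\eta L))w_i+\tilde O(\varepsilon)\qquad(i\in I\cup\{j\}).$$

*Step 2: an earlier batch that reveals little about $S_j$.* Remove from $S_j$ the points with $\sigma_j\le\varepsilon$. By (3), this costs $\tilde O(\varepsilon)$. Call a remaining point $x$ *bad for $i$* if $\sigma_{i+1}^2(x)<(1-\eta^2)\sigma_i^2(x)$.

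Up to round $j$, the variance at $x$ decreases from at most $1$ to at least $\varepsilon^2$. So $x$ is bad for at most $\eta^{-2}L^2\le\eta K$ indices in $I$. Now delete the points that are bad for a uniformly random $i\in I$. Every covered $u$ remains covered with probability at least $1-\eta$. Hence for some $i\in I$, the surviving set $S'$ satisfies
$$w_j(S')\ge(1-\eta)w_j(S_j)-\tilde O(\varepsilon).$$

We also have $w_{i+1}(S')\ge w_j(S')$. To see this, fix all objectives but the $m$th. On a line parallel to the $m$th axis, the covered length in $U$ has the form $\max_x(y_x^{(m)}-a)_+$, over a fixed set of points $x$. Covered volume is therefore convex in the values of objective $m$. In law, $G_{i+1}$ is $G_j$ plus an independent centered process with independent objectives. Apply Jensen's inequality to one objective at a time.

*Step 3: the gain from independence.* Write $G_i=A+G_{i+1}$, where $A$ is the conditional mean of $G_i$ given its values on $X_i$. The summands are independent, and $G_{i+1}$ vanishes on $S_i$. The set $S'$ is disjoint from $S_i$. On it, $A$ has standard deviation at most $\eta\sigma_i$.

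Delete $A$ on $S'$ and apply Lemma 3(a) with $\delta=\eta L$. This gives
$$w_i(S_i\cup S')\ge(1-O(\eta L^2))\int_U(p+p'-pp')-\tilde O(\varepsilon),$$
where $p$ and $p'$ are the covering probabilities of $f+G_i$ on $S_i$ and of $f+G_{i+1}$ on $S'$. Since $(p-p')^2\ge0$,
$$p+p'-pp'\ge\frac{p+p'}2+\frac{p(1-p)+p'(1-p')}2.$$
Both $\int_Up$ and $\int_Up'$ are at least $(1-O(\eta L))v_i(S_i)$. Lemma 3(b) applies to both, because their means are evaluated vectors. It yields a relative gain $cL^{-2}$, which exceeds the relative errors $O(\eta L^2)=O(L^{-3})$. Step 1 and monotonicity transfer the bound to $v_i(S_i\cup S_j)$. ∎

## C Upper Bounds

### C.1 Proof of Theorem 2

*Step 1: clusters.* For a dyadic number $\sigma\in[s,1]$, say that $x\in X_t$ has *level* $\sigma$ if $\sigma<\sigma_t(x)\le2\sigma$. For this level, partition $\mathcal X$ into cubes of side comparable to $(\eta^2\sigma)^{1/\nu}$.

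By (K1), the vectors $\phi_t(x)$ of the level-$\sigma$ points in one cube lie within $\eta\sigma$ of a subspace of dimension at most $N_0$. Their norms are at most $2\sigma$. Split these points into $O(\eta^{-N_0})$ *clusters*, each of $\phi_t$-diameter at most $3\eta\sigma$.

Let $K_{t,\sigma}$ count the clusters of level $\sigma$ in round $t$. Lemma 1 gives $\sum_tK_{t,\sigma}\lesssim\sigma^{-d/\nu}$. By Markov's inequality, all but $TL^{-C_1-3}$ rounds satisfy
$$K_{t,\sigma}\lesssim\sigma^{-d/\nu}/T\quad\text{at every level}.\tag{6}$$
Call these rounds *typical*.

*Step 2: compressing a typical batch.* Let $U$ be the undominated region at any time after a typical round $t$, and define $v_t$ as in Lemma 4. We construct $S_t\subseteq X_t$ with
$$|S_t|\le\eta q,\qquad v_t(X_t)\le(1+O(L^{-3}))v_t(S_t)+\tilde O(s).\tag{7}$$
After a warm start, (K1) and (3) allow $S_t=\varnothing$.

In general, $s\ge s_0$ and (6) provide a dyadic cutoff $s^*$, with $s\le s^*\lesssim s$, such that the levels $\sigma\ge s^*$ contain at most $\eta q/M$ clusters in total. By (3), discarding all points with $\sigma_t\le s^*$ costs $\tilde O(s)$. Choose a representative in each remaining cluster, and write $\bar x$ for the representative of $x$.

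If $\nu\le1$, keep only the representatives. By (K3), $|\mu_t(x)-\mu_t(\bar x)|\le\eta\sigma$. Lemma 3(a), with $F'(x)=F(\bar x)$ and $\delta=O(\eta L)$, proves (7).

If $\nu>1$, keep from each cluster one maximizer of each of the $M$ coordinates of $\mu_t$. Put
$$F'(x)=\mu_t(x)+F(\bar x)-\mu_t(\bar x).$$
Apply Lemma 3(a) to the set of all remaining points and to the kept set. It then suffices to bound the volume lost under $F'$.

Under $F'$, a cluster lies in a box $y+[0,b]^M$ with $b=O(\sigma^{1/\nu})$, because $\mu_t$ is Lipschitz. Suppose the cluster covers $u$, and $u$ exceeds $y$ in at most one coordinate. Then the maximizer of that coordinate also covers $u$. So a lost $u\in U$ has two coordinates within $b$ of those of $y$.

The difference of two coordinates is constant along diagonals. Lost points therefore lie on diagonals of total cross-section $O(bL^{M-2})$. They also lie in an $O(L\sigma)$-band of $U$, by (1) and because the cluster has been evaluated. The loss per cluster is thus $\tilde O(\sigma^{1+1/\nu})$.

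By (6), the loss at level $\sigma$ is $\tilde O(\sigma^{1-(d-1)/\nu}/T)$. There are two cases.

- If $d\ge\nu+1$, this is $\tilde O(s)$, because $\sigma\ge s\ge T^{-\nu/(d-1)}$.
- If $d<\nu+1$, nonempty levels have $\sigma\lesssim T^{-\nu/d}$ by (6). The loss is then $\tilde O(T^{-(\nu+1)/d})=\tilde O(s)$.

Summing over the $O(\log n)$ levels proves (7).

*Step 3: a round of small value.* We may assume $R_T\ge1/n$. There are then $cT/L^2$ consecutive rounds throughout which the regret stays in one interval $[\rho,2\rho]$. Divide them into windows of $\lceil L^{C_1}\rceil$ rounds. At least half of the windows contain only typical rounds. In one of those, the regret decreases by $\tilde O(\rho/T)$.

Let $U$ be the undominated region after that window. For each of its rounds, (7) gives
$$V_t\le(1+O(L^{-3}))v_t(S_t)+E,\qquad s\le E\lesssim s+\rho/T.$$
Suppose that $V_t\ge L^3E$ throughout the window. Then $V_t\le(1+O(L^{-3}))v_t(S_t)$, and Lemma 4 gives $i<j$ with
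$$(1+cL^{-2})V_i\le v_i(S_i\cup S_j)\le\alpha_i(X_i\cup S_j)\le(1+\eta/\gamma)V_i.$$
The last inequality is (4). This is a contradiction, so some round of the window has $V_t\lesssim s+\rho/T$.

Lemma 2 now gives $\min\{\rho,q\rho^M\}\lesssim s+\rho/T$. If $s\ge\rho/T$, then $\rho\lesssim s+(s/q)^{1/M}$. Otherwise, since $T\ge(\log n)^{C_0}$, the minimum must be $q\rho^M$, and $\rho^{M-1}\lesssim1/n$. Finally, $R_T\le2\rho$. ∎

### C.2 Proof of Theorem 4

Let $\rho=L^C\mathfrak m_n$, $\ell=\lceil\rho^{-(M-1)}\rceil\le n$ and $H=\sum_{i\le n}1/i$. Consider a round that starts with regret $R\ge\rho$. By Lemma 2, the first $\ell$ greedy points have joint value $V\ge cR$. Their marginal gains $g_i$ are nonincreasing, so $g_i\le V/i$. Call a point *uncertain* if $\sigma_t>c'\rho/L^M$, for a small constant $c'$.

If the uncertain points carry at least half of $V$, their indices satisfy $\sum1/i\ge1/2$. An uncertain point is then evaluated with probability at least $1/(2H)$.

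Otherwise, by submodularity, the other points have joint value at least $V/2$. By (3), their true vectors cover volume at least $V/4$ in $U_t$. Each is selected with probability at least $1/(\ell H)$, so the expected relative decrease of regret is at least $c/(\ell H)$.

Consider the number of uncertain evaluations plus $\ell$ times the sum of the relative decreases. Until the regret falls below $\rho$, this quantity grows by at least $c/H$ per round in conditional expectation. By Lemma 1 it stays below $\tilde O(\rho^{-d/\nu}+\ell)$, since the relative decreases sum to at most $1+\log(C/\rho)$.

For a large exponent in the definition of $\rho$, the expected time to reach regret below $\rho$ is therefore at most $n/(8\log_2n)$. This holds from any data set. Apply Markov's inequality on $\lceil\log_2n\rceil$ successive blocks of rounds. ∎

## D Lower Bounds

### D.1 The instance

Let $d\ge M-1$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1/2]$ and to $0$ on $[3/4,1]$. Put $\psi(a)=\int_0^a\chi$ and $w(x)=\sum_{l=M}^dx^{(l)}$. Define
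$$f^{(m)}(x)=\theta\,\psi(x^{(m)})\quad(m<M),\qquad f^{(M)}(x)=\theta\Big(d-\sum_{m<M}\psi(x^{(m)})-\chi(x^{(1)})w(x)\Big),$$
with $\theta>0$ so small that $\|f\|\le B/2$.

On the *plateau* $[3/4,1]^d$, $f$ equals a constant vector $y_*>0$, and $f^{(1)}$ is maximal. The *depth* of a vector $u$ is $\theta d-\sum_mu^{(m)}$. Every $f(x)$ has nonnegative depth. For $0\le\rho\le1$, define the *strip*
$$\Gamma_\rho=\{x:\ x^{(m)}\in[1/8,3/8]\text{ for }m<M,\ \ w(x)\le\rho\}.$$
The function $f$ is affine near the strip, and $f(\Gamma_0)$ has depth zero.

**Lemma 5.** *If $O(\rho^{-(M-1)})$ evaluated points lie in $\Gamma_\rho$, then $R_T\ge c\rho$.*

*Proof.* Fix $a\le1/8$. Consider the vectors $u$ with depth in $[0,a\theta\rho]$ and $u^{(m)}/\theta\in[1/8,1/4]$ for $m<M$. They lie in $D(f(\mathcal X))$ and have volume $ca\rho$.

If $f(x)$ covers such a $u$, the coordinates of $f(x)-u$ are nonnegative and sum to at most $a\theta\rho$. Hence $x\in\Gamma_\rho$, and $f(x)$ covers volume at most $(a\theta\rho)^M$ of this set. The total covered volume is $O(a^M\rho)$. Take $a$ small. ∎

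Taking $\rho=n^{-1/(M-1)}$ shows that every method has regret at least $cn^{-1/(M-1)}$.

Next, following Bull [6], place $4n$ disjoint balls of radius $cn^{-1/d}$ in the plateau. Any method misses one fixed ball with probability at least $1/2$. Add to $f^{(1)}$ a bump of norm at most $B/2$ in that ball. The runs that miss the ball are unchanged, and by (K2) their regret is at least $cs_0$. This proves the lower bound $c\,\mathfrak m_n$ for all methods.

The same packing shows that every run has a plateau point $x^\circ$ at distance at least $cn^{-1/d}$ from all evaluated points.

### D.2 Nearby points have small gains

From now on, $\nu>1$.

**Lemma 6.** *There is a constant $C_2$ with the following property. Suppose that $\rho\le L^{-C_2}$ and that $\sigma_t\le L^{-C_2}$ on $\Gamma_0$. Let $x_i\in X_t\cap\Gamma_\rho$ be within $\rho$ of a point evaluated earlier or preceding it in the batch. Then*
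$$\Delta_t(x_i\mid Z_i)\le C(L\rho)^M+\tilde O(\varepsilon).$$
*The same bound holds for the acquisition value of $x_i$ under the imputation rule.*

*Proof.* By (K3), the maps $\phi_t$ are uniformly $C^{1,\kappa}$. Taylor's formula with step $\tau$ bounds their first $M-1$ partial derivatives on $\Gamma_0$ by $2L^{-C_2}/\tau+C\tau^\kappa$. Take $\tau=L^{-C_2/2}$ with $C_2$ large. These derivatives then have norm at most $L^{-2}$ within distance $O(L\rho)$ of $\Gamma_0$.

Let $U=U_t\setminus D(F(Z_i))$ and $y=F(x_i)$, and let $x'$ be the nearby point. By (K3), $|y-F(x')|\le\delta:=CL\rho$ outside an event of probability $O(\varepsilon)$. So $U\cap[r,y]$ lies in the $\delta$-band of $U$.

Put $K=2M/\gamma$, and let $e_m$ be the $m$th unit vector. The vector $\mathbf 1-Me_m$ has coordinate sum zero. So moving the first $M-1$ coordinates of $x_i$ by $O(\delta)$ produces points $z_1,\dots,z_M$ with
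$$f(z_m)-f(x_i)=2K\delta(\mathbf 1-Me_m).$$
By (1) and the derivative bound, the corresponding increments of $F$ differ from these by $O(\delta/L)$, outside an event of probability $O(\varepsilon)$. Hence
$$F(z_m)\ge y+K\delta\mathbf 1-2MK\delta\,e_m.$$

Suppose that $u\in U\cap[r,y]$ and $u^{(m)}\le y^{(m)}-2MK\delta$. Then $F(z_m)$ covers $u+\tau\mathbf 1\in U$ for all $\tau\in[0,K\delta]$. On this diagonal, it covers at least $K$ times as much of $U$ as $y$ does. The points $u$ for which no such $m$ exists lie in a cube of side $2MK\delta$. Therefore
$$\operatorname{vol}(U\cap[r,y])\le(2MK\delta)^M+\frac1K\sum_m\operatorname{vol}\big(U\cap[r,F(z_m)]\big).$$
Take expectations. By Definition 1, the last term contributes at most $\Delta_t(x_i\mid Z_i)/2$, which proves the bound.

Imputation preserves the mean $\mu_t$ and only reduces variances, so the same proof applies. ∎

### D.3 Exceptional rounds are rare

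**Lemma 7.** *For a $q$EHVI rule on this instance, all but $\tilde O(1)$ rounds satisfy*
$$\sigma_t\le L^{-C_2}\ \text{ on }\Gamma_0\qquad\text{and}\qquad\lambda_t\ge\lambda^*:=\frac{s_0}{qL^3}.$$

*Proof.* Suppose that $\sigma_t(x)>\zeta:=L^{-C_2}$ for some $x\in\Gamma_0$. By (1), $F(x)\ge f(x)+\zeta\mathbf 1$ with probability at least $\Phi(-B-1)^M$. Vectors of negative depth are undominated, so (4) gives $V_t\ge c\zeta^M$. By (3), either the regret decreases by $c\zeta^M/2$, or the batch contains a point with $\sigma_t>c'\zeta^M/L^M$. The first happens $\tilde O(1)$ times because $R_0\le C$. So does the second, by Lemma 1.

For the second condition, define $v_t$ with $U=U_{T+1}$. By (K2), $\sigma_t(x^\circ)\ge cs_0$ in every round. So $F(x^\circ)\ge y_*+cs_0\mathbf 1$ with probability bounded below. It then covers a slab of volume $cs_0$ beyond the maximum of $f^{(1)}$. Hence $v_t(\{x^\circ\})\ge cs_0$.

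Marginal gains of $v_t$ are at most those of $\alpha_t$. In each round with $\lambda_t<\lambda^*$, we therefore have $v_t(X_t)\ge cs_0-\lambda^*\ge cs_0/2$. If there were $L^{C_1}$ such rounds, Lemma 4 would give two of them with
$$c\,s_0L^{-2}\le v_i(X_i\cup X_j)-v_i(X_i)\le q\lambda_i<s_0L^{-3},$$
which is impossible. ∎

### D.4 Proof of Theorem 1

The upper bounds follow from Theorem 2. For (a), we also use $R_T\le R_0\le Cn^{-1/d}$, which holds because the objectives are Lipschitz. For (b), the restriction on $q$ is equivalent to $T^{-\beta}\le n^{-\nu/d}$.

For the lower bounds, let $h=n^{-1/d}$ after a warm start and $h=1$ after a cold start. With $C_3$ large, put
$$\rho=L^{-C_3}\min\big\{h,\ (s_0/q)^{1/M},\ q^{-1/(M-1)}\big\}.$$
The evaluated points in $\Gamma_\rho$ are of three kinds.

- The initial design contributes $O(\rho^{-(M-1)})$ points.
- The exceptional rounds of Lemma 7 contribute $\tilde O(q)\le\rho^{-(M-1)}$ points.
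- In all other rounds, every selected point has $\Delta_t(x_i\mid Z_i)\ge\gamma\lambda^*$, which exceeds the bound in Lemma 6. These points are therefore $\rho$-separated, and the strip holds $O(\rho^{-(M-1)})$ of them.

Lemma 5 gives $R_T\ge c\rho$.

Finally, $(s_0/q)^{1/M}$ is a weighted geometric mean of $s_0$ and $q^{-1/(M-1)}$. If $q^{-1/(M-1)}$ is smaller than this mean, then the mean is at most $s_0\le\mathfrak m_n$. In that case, the general lower bound from Appendix D.1 already suffices. ∎

### D.5 Proof of Theorem 3

After a warm start, $\sigma_t\le Cs_0$ and $|\mu_t-f|\le Cs_0$ everywhere. All observed and imputed vectors thus have first coordinate at most $y_*^{(1)}+Cs_0$.

By (K2), the standard deviation at $x^\circ$ is at least $cs_0$, even after conditioning on the pending points. So $F(x^\circ)\ge y_*+2Cs_0\mathbf 1$ with probability bounded below. The acquisition value of $x^\circ$ is therefore at least $cs_0$, and every selected point has value at least $\gamma cs_0$.

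Put $\rho=L^{-C_3}\min\{n^{-1/d},s_0^{1/M}\}$. By Lemma 6, the selected points in $\Gamma_\rho$ are $\rho$-separated. Together with the grid points in $\Gamma_\rho$, they number $O(\rho^{-(M-1)})$. Lemma 5 gives $R_T\ge c\rho$, and Appendix D.1 supplies the term $\mathfrak m_n$. ∎
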